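\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\run{\mathsf{run}}

\title{Subsampled Realized-Loss Accountant:\\ Private Composition without the $\sqrt{\log(1/\delta)}$ Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
To answer $T$ adaptive gradient queries under $(\epsilon,\delta)$-differential privacy, the moments accountant and its exact successors require noise of order $\sqrt{T\log(1/\delta)}/\epsilon$. We give a polynomial-time mechanism that uses Gaussian noise of order $\sqrt T/\epsilon$ and is $(\epsilon,\delta)$-differentially private on every dataset. It subsamples once, retires each record when its realized privacy loss grows large, and tests at the end that the records were not too alike. We prove that the test passes on broad classes of data, in some cases after raising the noise by a factor $\sqrt{\log\log(n/\delta)}$. For high-dimensional stochastic convex optimization with isotropic sub-Gaussian gradient noise, the optimal excess risk turns out to be $\Theta(\sqrt d/(\epsilon n))$, with no dependence on $\delta$.
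\end{abstract}

\section{Introduction}

Most of private machine learning rests on one primitive: releasing a sequence of noisy sums under differential privacy (DP). The leading example is NoisySGD \citep{bassily2014,abadi2016}, which on a batch $B$ takes the step
\[
\theta_{t+1}\leftarrow\theta_t-\eta\Big(\sum_{x\in B}\nabla f(\theta_t,x)+Z_t\Big),\qquad Z_t\ \text{Gaussian}.
\]
The purpose of privacy accounting is to make $Z_t$ small. For $T$ full-batch steps, strong composition asks for a standard deviation of order $\sqrt{T\log(1/\delta)\log(T/\delta)}/\epsilon$. The moments accountant \citep{abadi2016} removed one of the two logarithms. \citet{wang2019} extended that saving to all subsampled mechanisms with R\'enyi DP guarantees \citep{mironov2017}. They also showed that their bound cannot be improved in general, and suggested that a data-dependent analysis could do much better.

The remaining factor $\sqrt{\log(1/\delta)}$ looks permanent. No accountant can remove it, because the Gaussian mechanism needs it. No mechanism that is accurate on every dataset can remove it either \citep{steinke2016}. That lower bound, however, uses datasets in which each record is repeated about $\log(1/\delta)/\epsilon$ times. This raises a question. Can a mechanism keep its worst-case privacy guarantee and avoid the factor on data without such repetitions?

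We show that it can. Our contributions are the following.
\begin{itemize}
\item[\bf(i)] We give a mechanism for adaptive vector queries whose Gaussian noise is $O(\sqrt T/\epsilon)$ for every $\delta$. It is $(\epsilon,\delta)$-DP with no assumption on the data or the queries (Theorem~\ref{thm:privacy}). It accounts for the privacy loss that each record has actually incurred, where earlier accountants bound the moments of that loss.
\item[\bf(ii)] The mechanism may decline to answer. We prove that it answers with high probability for fixed queries on data without near-duplicates, and for adaptive queries under two distributional conditions. One of them allows an arbitrary unknown covariance (Theorem~\ref{thm:utility}).
\item[\bf(iii)] For stochastic convex optimization with isotropic sub-Gaussian gradient noise and $d\ge\epsilon n\cdot\mathrm{polylog}(n/\delta)$, we obtain excess risk $O(\sqrt d/(\epsilon n))$ (Theorem~\ref{thm:sco}). This is optimal up to a constant (Proposition~\ref{prop:lower}). The best earlier bound that we know is larger by a factor $\sqrt{\log(1/\delta)}$ \citep{bassily2019}.
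\end{itemize}

These are results about rates. The polylogarithmic conditions have large exponents, which we have not optimized, and we do not claim a numerical gain at present dataset sizes.

\section{Background and Related Work}

\noindent\textbf{Differential Privacy.}
A dataset is a finite set of records with distinct identifiers and possibly equal values. We write $D+z$ for $D$ with one record $z$ added. A mechanism $\cM$ is $(\epsilon,\delta)$-DP if $\Pr[\cM(D)\in E]\le e^\epsilon\Pr[\cM(D')\in E]+\delta$ for every event $E$ whenever $D$ and $D'$ differ by adding or removing a record. We assume $0<\epsilon\le1$. A guarantee for replacing a record follows with constant-factor changes in $\epsilon$ and $\delta$.

\noindent\textbf{Adaptive Queries.}
An \emph{analyst} is an algorithm that, given answers $y_1,\dots,y_{t-1}$, chooses a query $g_t$ mapping record values to the unit ball of $\R^d$. By fixing its coins we take it to be deterministic. The Gaussian mechanism answers $\sum_xg_t(x)+\sigma\sqrt T\xi_t$ with $\xi_t\sim\cN(0,I)$, and for small $\delta$ it needs $\sigma\asymp\sqrt{\log(1/\delta)}/\epsilon$ \citep{balle2018}. As in model training, the curator runs the analyst and publishes the answers at the end.

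\noindent\textbf{The Dependence on $\delta$.}
Gaussian noise is asymptotically optimal among additive noises in high dimension \citep{wei2026}. The lower bounds of \citet{steinke2016} and \citet{cai2021} obtain their factor $\sqrt{\log(1/\delta)}$ by replicating records. For Gaussian mean estimation with $n\gtrsim d/\epsilon$, this factor is known to be avoidable \citep{brown2021,hopkins2023}. For $n\ll d$, the sub-Gaussian estimators of \citet{dagan2024} still pay it. We know of no earlier way to avoid it for adaptive gradient queries in that regime.

\noindent\textbf{Individual and Realized Accounting.}
\citet{feldman2021} drop a record once its individual R\'enyi budget is spent. That budget is an average over the noise, so the conversion to $(\epsilon,\delta)$-DP still costs $\sqrt{\log(1/\delta)}$. \citet{ligett2017} study realized (ex-post) loss, and \citet{taylor2026} use it to halt a whole interaction. We combine the two ideas. The difficulty is that one record's realized loss depends on all the others, so each decision to drop a record leaks information about the rest.

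\noindent\textbf{Other Related Work.}
Our final test is in the spirit of propose-test-release \citep{dwork2009}, and our outer loop is the random stopping of \citet{liu2019}. Doubly exponential tails were used for bounded noise by \citet{dagan2022}. \citet[Appendix C]{wang2019} observed, through an asymptotic approximation, that variance created by the data can hide an individual. We create such variance with small Gaussian weights, which makes the calculation exact.

\section{Our Results}

\subsection{The Realized-Loss Accountant}

The parameters are a noise level $\sigma$ and an integer $J$, typically polylogarithmic in $n/\delta$. Put
\[
c=J^{-3},\qquad h=\frac1{\sigma\sqrt J},\qquad \gamma=\tanh(\epsilon/2)\in[0.46\epsilon,\epsilon/2],\qquad p=2e^{-\sigma^2/64}.
\]
We assume that $J$ divides $T$. Otherwise ask each query $J$ times and average, which leaves the noise level unchanged. The steps are split into $J$ consecutive \emph{phases} of length $T_0=T/J$.

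\noindent\textbf{The Procedure $\run(B)$.}
All records of $B$ start \emph{active}. Let $a_k(x)\in\{0,1\}$ indicate that $x$ is active in phase $k$. For $k=1,\dots,J$:
\begin{enumerate}
\item Draw independent $G_k(x)\sim\cN(0,1)$ for all $x\in B$ and set $w_k(x)=a_k(x)+(\sigma/J)G_k(x)$. Answer each query of the phase with
\begin{equation}\label{eq:answer}
y_t=\sum_{x\in B}w_k(x)g_t(x)+\sigma\sqrt T\,\xi_t,\qquad \xi_t\sim\cN(0,I).
\end{equation}
\item Stack the queries of the phase into $v_k(x)=(g_t(x))_t/\sqrt{T_0}$, and the answers into $Y_k=(y_t)_t/(\sigma\sqrt T)$. Compute
\begin{align*}
e_k&=Y_k-h\sum_{x\in B}a_k(x)v_k(x),& M_k&=I+c\sum_{x\in B}v_k(x)v_k(x)^\top,\\
\tau_k(x)&=v_k(x)^\top M_k^{-1}e_k,& K_k(x,x')&=v_k(x)^\top M_k^{-1}v_k(x').
\end{align*}
The \emph{score} of $x$ is $s_k(x)=J^{-1/2}\sum_{l\le k}\tau_l(x)$.
\item (Checkpoint $k$.) Each active $x$ independently \emph{retires} with probability $1-e^{-\rho}$, where $\rho=\exp(J(s_k(x)-\sigma/4))$. Let $R_k$ be the set of all records retired so far.
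\end{enumerate}
Define the \emph{coherence} $\kappa_k(x,x')=\max_{l\le k}|K_l(x,x')|$ and the test statistic
\[
W_k=\max_{x\in B}\Big[\max_{x'\ne x}\kappa_k(x,x')+\Big(\sum_{x'\in R_k\setminus\{x\}}\kappa_k(x,x')^2\Big)^{1/2}\Big].
\]
Empty maxima are zero, and $W_0=0$. The run is \emph{accepted} with probability $\exp(-J^3W_J)$.

\noindent\textbf{The Mechanism $\cM(D)$.}
Repeat the following. With probability $1/(J+1)$, output $\bot$ and stop. Otherwise form $B$ by keeping each record of $D$ independently with probability $\gamma$, and execute $\run(B)$. If the run is accepted, output $y_1,\dots,y_T$ and stop.

The expected number of runs is at most $J$, and each takes polynomially many arithmetic operations.

\begin{theorem}[Privacy with Constant Noise]\label{thm:privacy}
Let $J\ge\max\{256,16\log(1/\delta)\}$ and $16\le\sigma\le\sqrt J$. For every analyst, $\cM$ is $(\epsilon,\delta)$-DP. Moreover, for every $B$, each record retires in $\run(B)$ with probability at most $p$.
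\end{theorem}

Dividing \eqref{eq:answer} by $\gamma$ to undo the subsampling gives noise $O(\sigma\sqrt T/\epsilon)$, and $\sigma=16$ is allowed for every $\delta$. The conditions of Theorem~\ref{thm:privacy} are assumed from now on.

\noindent\textbf{Proof Idea.}
Up to small terms, $s_k(z)/\sigma$ is the realized privacy loss of an active record $z$. Retirement keeps this loss below a constant, except with probability exponentially small in $J$. The presence of $z$ also moves the score of every other record $x$, by at most $\kappa_k(x,z)$. A martingale bound shows that only the records that actually retire need to be paid for, and $W_J$ measures this cost. Hence adding $z$ at most doubles the probability of any set of accepted outputs, up to a tiny additive error. Adding $z$ can still lower probabilities drastically. Subsampling controls that direction, because $z$ is absent with probability $1-\gamma$. The proof is in Appendix~\ref{app:privacy}.

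\subsection{When the Mechanism Answers}

\begin{theorem}[Utility]\label{thm:utility}
There is an absolute constant $C$ with the following property. Let $|D|=n$, $m=\gamma n$, $J\ge C\log n$ and $m\ge J^{16}$. In each case below, $\cM$ outputs the answers of its first run with probability at least $1-5/J$.
\begin{itemize}
\item[(a)] \emph{No near-duplicates.} All $g_t$ equal one fixed query, and $\sigma\ge42\sqrt{\log J}$. With probability at least $1-1/J$ over the subsample, $|K_1(x,x')|\le J^{-5}$ for all distinct $x,x'\in B$.
\item[(b)] \emph{Regular query classes.} The records are i.i.d.\ from $P$, and $\sigma\ge42\sqrt{\log J}$. For every $f$ in the linear span of the coordinates of the analyst's possible queries, there is $q_f\ge0$ with
\[
P(|f|<q_f)\le1/16\qquad\text{and}\qquad P(|f|>Jq_f)\le n^{-8}.
\]
\item[(c)] \emph{Sub-Gaussian queries.} The records are i.i.d.\ from $P$. Every possible query $g$ satisfies
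\begin{equation}\label{eq:subg}
\E_P\exp\langle u,g(X)-\E_Pg\rangle\le\exp(\nu^2\|u\|^2/2)\quad\text{for all }u,
\end{equation}
where $\nu^2(1+pm)\le J^{-12}$.
\end{itemize}
\end{theorem}

The analyst is fully adaptive in (b) and (c). The proof, in Appendix~\ref{app:utility}, uses the privacy of the earlier phases to show that the queries cannot align with particular records.

\noindent\textbf{Accuracy.}
In cases (a) and (b), take $\sigma=42\sqrt{\log J}$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/J)$ we have $|B|\le2m$, $|R_J|\le Jp|B|$, and $\sum_x|G_k(x)|\le|B|$ for all $k$. Then, simultaneously for all $t$,
\[
\frac{y_t}{m}=\frac1m\sum_{x\in B}g_t(x)+b_t+\frac{\sigma\sqrt T}{m}\xi_t,\qquad\|b_t\|\le\frac{3\sigma}{J}.
\]
To make the bias relative to the subsample at most $\alpha$, it suffices that $J$ be polynomial in $\log(n/\delta)/\alpha$. The usual factor $\sqrt{\log(1/\delta)}$ then becomes $\sqrt{\log\log(n/\delta)+\log(1/\alpha)}$.

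\noindent\textbf{Generality.}
Case (a) covers any nonadaptive workload, after stacking it into one query. Case (b) places no condition on the mean, the covariance or the dimension. For example, it holds with polylogarithmic $J$ when $P$ is log-concave and the queries are polynomials of bounded degree on its support, by the small-ball and moment inequalities of \citet{carbery2001}. Some hypothesis is necessary, by the lower bound of \citet{steinke2016}.

\subsection{The Optimal Rate for Private Convex Optimization}

In case (c) a constant $\sigma$ suffices, and the retired records do no harm to optimization. Let $\Theta$ be a closed convex subset of the unit ball of $\R^d$. Let $f(\cdot,x)$ be convex, with subgradients $\nabla f(\theta,x)$ of norm at most one. Put $F(\theta)=\E_Pf(\theta,X)$.

\begin{theorem}[Excess Risk Independent of $\delta$]\label{thm:sco}
Let $J=\lceil C\log(n/\delta)\rceil$ for a large absolute constant $C$, and suppose $\epsilon n\ge3J^{16}$. There is an algorithm, using polynomially many subgradients and projections, that is $(\epsilon,\delta)$-DP on all datasets and has the following guarantee. Suppose that for every $\theta$, the query $\nabla f(\theta,\cdot)$ satisfies \eqref{eq:subg} with $\nu^2\epsilon n\le J^{-12}$. Then, given $n$ samples from $P$, with probability at least $0.9$ it outputs $\hat\theta$ with
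\[
F(\hat\theta)-\min_\Theta F=O\Big(\nu+\frac{\sqrt d}{\epsilon n}\Big).
\]
In particular, if $\nu\le1/\sqrt d$ and $d\ge\epsilon nJ^{12}$, the excess risk is $O(\sqrt d/(\epsilon n))$.
\end{theorem}

The algorithm is projected gradient descent run through $\cM$; see Appendix~\ref{app:sco}. A standard fingerprinting argument \citep{dwork2015} shows that the rate cannot be improved.

\begin{proposition}\label{prop:lower}
Let $\delta\le\epsilon/(5\sqrt d)$. Suppose an $(\epsilon,\delta)$-DP algorithm has excess risk at most $\alpha$ with probability $0.9$ on every problem with $\nu=1/\sqrt d$. Then $\alpha\ge0.15\min\{1,\sqrt d/(4\epsilon n)\}$.
\end{proposition}
\begin{proof}
Let $b=\min\{1,\sqrt d/(4\epsilon n)\}$ and draw $\mu$ uniformly from $[-b,b]^d$. Let the records $x_i\in\{\pm1\}^d$ have independent coordinates and mean $\mu$. Take $f(\theta,x)=-\langle\theta,x\rangle/\sqrt d$ on the unit ball. Hoeffding's lemma gives \eqref{eq:subg}. Integration by parts in each $\mu_j$ gives
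\[
\E\langle\hat\theta,\mu\rangle=\sum_{i=1}^n\E\langle\hat\theta,\zeta_i\rangle,\qquad \zeta_{ij}=\frac{b^2-\mu_j^2}{2(1-\mu_j^2)}(x_{ij}-\mu_j).
\]
The fraction is at most $b^2/2$, so $\|\zeta_i\|\le b^2\sqrt d$. If $\hat\theta'$ is computed without record $i$, then $\langle\hat\theta',\zeta_i\rangle$ has mean zero and variance at most $b^4/4$. Applying DP to the positive and negative parts gives
\[
\E\langle\hat\theta,\zeta_i\rangle\le(e^\epsilon-e^{-\epsilon})b^2/4+2\delta b^2\sqrt d\le\epsilon b^2 .
\]
Thus $\E\langle\hat\theta,\mu\rangle/\sqrt d\le b/4$. The excess risk is $(\|\mu\|-\langle\hat\theta,\mu\rangle)/\sqrt d$, and it never exceeds $2\|\mu\|/\sqrt d$. Taking expectations gives $\alpha\ge0.8\,\E\|\mu\|/\sqrt d-b/4\ge0.15b$, since $\E\|\mu\|\ge b\sqrt d/2$.
\end{proof}

\section{Discussion and Conclusion}

Gaussian noise is normally calibrated so that the unluckiest $\delta$ fraction of outcomes is still safe. The curator sees the noise, however, and can tell for which records the outcome is turning out badly. We have shown that it can act on this knowledge without revealing it. The parameter $\delta$ then moves out of the noise level and into a condition on the data that affects only utility.

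Three limitations suggest further work. A few near-duplicates can make the mechanism return $\bot$, and it would be better to discard only those records. The answers are released at the end, so an external analyst cannot interact with the mechanism step by step. Finally, every step reads the whole subsample, and the constants need substantial improvement before the method can be used in training.

\appendix

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

We use throughout that $\|v_k(x)\|\le1$ and $M_k\succeq I$, so $|K_k(x,x')|\le1$.

\subsection{The Likelihood of a Phase}

\begin{lemma}\label{lem:phase}
Given the history before phase $k$, the vector $Y_k$ has density
\begin{equation}\label{eq:density}
(2\pi)^{-dT_0/2}\det(M_k)^{-1/2}\exp(-e_k^\top M_k^{-1}e_k/2),
\end{equation}
where $M_k$ and $e_k$ are functions of $Y_k$. Under this law, $\E e^{\lambda\tau_k(x)}\le e^{\lambda^2/2}$ for all $x\in B$ and $\lambda\in\R$.
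\end{lemma}
\begin{proof}
Each query depends only on earlier answers. So, given $G_k$, the density of $Y_k$ is the standard Gaussian density evaluated at $e_k-\sqrt c\sum_xG_k(x)v_k(x)$. For a fixed value of $Y_k$ the vectors $v_k(x)$ are fixed, and integrating out $G_k$ gives \eqref{eq:density}.

The same argument shows that \eqref{eq:density} is a probability density for arbitrary real numbers $a_k(x)$. Increasing $a_k(x)$ by $\lambda/h$ multiplies it by $\exp(\lambda\tau_k(x)-\lambda^2K_k(x,x)/2)$. This factor therefore has expectation one. Now use $K_k(x,x)\le1$.
\end{proof}

Thus $\exp(\lambda s_k(x)-\lambda^2k/(2J))$ is a supermartingale, and $\Pr[\max_ks_k(x)>3\sigma/16]\le e^{-9\sigma^2/512}$. Since $3\sigma/16\le\sigma/4-1$, a record with score at most $3\sigma/16$ retires at a given checkpoint with probability at most $e^{-J}$. Its total probability of retiring is at most $e^{-9\sigma^2/512}+Je^{-J}\le p$. This proves the second claim of the theorem.

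\subsection{The Cost of One Retirement Decision}

\begin{lemma}\label{lem:coin}
Let $\rho,\rho'>0$ and $\eta=|\log(\rho/\rho')|$, and suppose $J\eta\le1/8$. Let $I$ be Bernoulli with mean $\pi=1-e^{-\rho}$. Let $\ell$ be its log-likelihood ratio against the Bernoulli law with mean $1-e^{-\rho'}$. Then
\[
\E\exp(J\ell-16J^2\eta^2I)\le1 .
\]
\end{lemma}
\begin{proof}
Taylor's theorem gives $e^{J\ell}+J(e^{-\ell}-1)\le1+J^2\ell^2e^{J|\ell|}$, and $\E e^{-\ell}=1$. If $I=1$ then $|\ell|\le\eta$, because $\log(1-e^{-\rho})$ is $1$-Lipschitz in $\log\rho$. If $I=0$ then $|\ell|=|\rho-\rho'|\le2\eta\rho$. Hence
\[
\E e^{J\ell}\le1+J^2\eta^2\big(e^{1/8}\pi+4\rho^2e^{-3\rho/4}\big)\le1+8J^2\eta^2\pi ,
\]
using $\pi\ge\rho/(1+\rho)$ and $\rho(1+\rho)e^{-3\rho/4}\le3/2$. Since $16J^2\eta^2\le1/4$, inserting the factor $\exp(-16J^2\eta^2I)$ lowers the expectation by at least $\pi e^{-1/8}(1-e^{-16J^2\eta^2})\ge8J^2\eta^2\pi$.
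\end{proof}

\subsection{Adding a Record at Most Doubles Probabilities}

For $1\le k\le J+1$, let $\varphi$ be a $[0,1]$-valued function of the answers in phases $1,\dots,\min\{k,J\}$. Define
\[
Q_B^k(\varphi)=\E_{\run(B)}\big[e^{-J^3W_{k-1}}\varphi\big],\qquad\delta_0=4e^{-J/8}.
\]
In particular, $Q_B^{J+1}$ is the sub-probability law of the accepted answers. The other values of $k$ are used in Appendix~\ref{app:utility}.

\begin{lemma}\label{lem:key}
For all $B$, $z$, $k$ and $\varphi$, we have $Q_{B+z}^k(\varphi)\le2Q_B^k(\varphi)+\delta_0$.
\end{lemma}
\begin{proof}
Let $\omega$ consist of the answers in phases up to $\min\{k,J\}$ and the retirement decisions for the records of $B$ at checkpoints before $k$. Unprimed quantities refer to $\run(B+z)$. Primed quantities are those that $\run(B)$ computes from the same $\omega$. The two runs ask the same queries.

\emph{Step 1: the effect of deleting $z$.}
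Fix a phase and drop its index. Write $a=a(z)$, $v=v(z)$ and $K=K(z,z)$. Then $e'=e+ahv$ and $M'=M-cvv^\top$. The Sherman--Morrison formula gives, for $x,x'\in B$,
\begin{equation}\label{eq:sm}
\tau'(x)=\tau(x)+K(x,z)\frac{ah+c\tau(z)}{1-cK},\qquad K'(x,x')=K(x,x')+\frac{cK(x,z)K(z,x')}{1-cK}.
\end{equation}
Also $\det M'/\det M=1-cK$. The logarithm of the ratio of the unprimed to the primed density \eqref{eq:density} is therefore
\begin{equation}\label{eq:loss}
ah\tau(z)+\frac{ah^2K}{2}+\frac{c(\tau(z)+ahK)^2}{2(1-cK)}+\frac12\log(1-cK).
\end{equation}

\emph{Step 2: a good event.}
The decision for an active $x\in B$ at checkpoint $l<k$ has the form in Lemma~\ref{lem:coin}, with $\eta=J|s_l(x)-s'_l(x)|$. This number is determined before the decision is drawn. Let $S$ be the sum of $J\ell-16J^2\eta^2I$ over those decisions that have $J\eta\le1/8$. Applying the lemma successively gives $\E e^S\le1$. In $\run(B+z)$, call an outcome \emph{good} if:
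\begin{enumerate}
\item[(G1)] $|\tau_l(z)|\le\sqrt J$ in every phase under consideration;
\item[(G2)] $z$ survives no checkpoint $l<k$ with $s_l(z)>\sigma/4+1$;
\item[(G3)] $S\le J/8$;
\item[(G4)] $W:=W_{k-1}\le J^{-2}/8$.
\end{enumerate}
The first three conditions fail with probabilities at most $2Je^{-J/2}$, $J\exp(-e^J)$ and $e^{-J/8}$. Where (G4) fails, the weight $e^{-J^3W}$ is below $e^{-J/8}$. So outcomes that are not good contribute at most $\delta_0$ to $Q^k_{B+z}(\varphi)$.

\emph{Step 3: three bounds for good outcomes.}
First consider the answers. Let $l$ be the last phase under consideration in which $z$ is active. By (G1) and (G2), $s_l(z)\le s_{l-1}(z)+1\le\sigma/4+2$, where $s_0=0$. The terms $ah\tau(z)$ sum to $s_l(z)/\sigma$. So the sum of \eqref{eq:loss} over the phases is at most
\[
\frac14+\frac2\sigma+\frac1{2\sigma^2}+Jc(2\sqrt J)^2\le0.4 .
\]

Next consider the decisions. By \eqref{eq:sm} and (G1), for $l<k$,
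\[
|s_l(x)-s'_l(x)|\le2\sqrt J\,(h+c\sqrt J)\,\kappa_{k-1}(x,z)\le\kappa_{k-1}(x,z).
\]
By (G4), every decision has $J\eta\le J^2W\le1/8$ and so is counted in $S$. Each record retires at most once, so $\sum\eta^2I\le J^2W^2$. With (G3), the log-likelihood ratios of all decisions for $B$ sum to at most $1/8+16J^3W^2\le0.13$.

Finally consider the weight. By \eqref{eq:sm}, $\kappa'_{k-1}(x,x')\le\kappa_{k-1}(x,x')+2cW\kappa_{k-1}(z,x')$. The bracket in the definition of $W$ is monotone and subadditive in the row of coherences. Hence $W'\le W+2cW^2$, and $e^{-J^3W}\le e^{0.01}e^{-J^3W'}$.

\emph{Step 4: conclusion.}
We have $0.4+0.13+0.01<\log2$. So on good outcomes, the weighted joint density of $\omega$ and the decisions for $z$ is at most twice the weighted density of $\omega$ under $\run(B)$, multiplied by the product of the conditional probabilities of the decisions for $z$. For fixed $\omega$, these products sum to one over all decision sequences for $z$. Sum over the sequences and integrate against $\varphi$.
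\end{proof}

\subsection{Subsampling Gives the Other Direction}

Let $r_D$ be the measure equal to $\E_BQ_B^{J+1}$ on answer sequences, with mass $1/J$ at $\bot$. Let $Z_D\ge1/J$ be its total mass. The law of $\cM(D)$ is $P_D=r_D/Z_D$. Condition on whether $z$ is sampled and apply Lemma~\ref{lem:key}. For every event $E$ this gives
\[
(1-\gamma)r_D(E)\le r_{D+z}(E)\le(1+\gamma)r_D(E)+\gamma\delta_0 .
\]
The same inequalities hold for the total masses. Therefore
\[
P_{D+z}(E)\le\frac{(1+\gamma)r_D(E)+\gamma\delta_0}{(1-\gamma)Z_D},\qquad P_D(E)\le P_{D+z}(E)\,\frac{(1+\gamma)Z_D+\gamma\delta_0}{(1-\gamma)Z_D}.
\]
Since $(1+\gamma)/(1-\gamma)=e^\epsilon$ and $\gamma\le1/2$, the mechanism is $(\epsilon,J\delta_0)$-DP. Finally, $J\delta_0\le e^{-J/16}\le\delta$. \qed

\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

The mechanism stops before its first run with probability less than $1/J$. A run with $W_J\le J^{-4}$ is rejected with probability at most $1/J$. So it suffices to show that
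\begin{equation}\label{eq:goal}
\Pr[W_J>J^{-4}]\le3/J .
\end{equation}
By the choice of $C$, we may assume that $J$ exceeds any required constant and that $\delta_0\le n^{-8}$. Since $c\sum_xv_k(x)v_k(x)^\top\preceq M_k$, every vector $u$ satisfies
\begin{equation}\label{eq:row}
\sum_{x\in B}\big(v_k(x)^\top M_k^{-1}u\big)^2\le J^3\,u^\top M_k^{-1}u .
\end{equation}
In particular, $\sum_{x'}K_k(x,x')^2\le J^3$ on every dataset. This is the purpose of the Gaussian weights.

\subsection{Case (a)}

Fix a subsample with coherences at most $J^{-5}$. The matrix $K=K_k$ is the same in every phase, and the vectors $\tau_k$ are independent $\cN(0,K)$. Realize the decisions with independent standard exponentials $E_k(x)$, so that $x$ retires when $E_k(x)\le\rho$. For a fixed query the scores depend only on $G$ and $\xi$, so they are independent of these exponentials.

Put $b=3\sigma/16$. A record can retire only if $\max_ks_k(x)>b$ or $\min_kE_k(x)\le e^{-J}$. For any $r\le J$ distinct records and any times $k_x$, the sum $\sum_xs_{k_x}(x)$ is a centered Gaussian with variance at most $r+r^2J^{-5}\le2r$. It exceeds $rb$ with probability at most $e^{-rb^2/4}$. Take a union bound over the times and over the two causes of retirement. Any $J$ given records all retire with probability at most
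\[
\big(Je^{-b^2/4}+Je^{-J}\big)^J\le J^{-13J}.
\]

Fix $x$ and put $u_{x'}=J^{10}K(x,x')^2\in[0,1]$ for $x'\ne x$. By \eqref{eq:row}, these numbers sum to at most $J^{13}$. Let $U$ be the sum of $u_{x_1}\cdots u_{x_J}$ over ordered $J$-tuples of distinct retired records other than $x$. Then $\E U\le1$. If $\sum_{x'\in R_J\setminus\{x\}}u_{x'}\ge2J$, then $U\ge J^J$. So, except with probability $nJ^{-J}\le1/J$, we have $W_J\le J^{-5}(1+\sqrt{2J})\le J^{-4}$. This proves \eqref{eq:goal}.

\subsection{A Reduction for Adaptive Queries}

Except with probability $1/J$, the size $N=|B|$ lies in $[m/2,2m]$. Condition on such an $N$. The records $x_1,\dots,x_N$ of $B$ are i.i.d.\ from $P$.

\begin{lemma}\label{lem:transfer}
Fix $S\subset[N]$. Let $\varphi\in[0,1]$ be a function of the records and of the answers up to phase $\min\{k,J\}$. Suppose that, for all fixed values of the answers and of the records outside $S$, the mean of $\varphi$ over $(x_i)_{i\in S}\sim P^{|S|}$ is at most $\beta$. Then $\E\,Q_B^k(\varphi)\le2^{|S|}(\beta+\delta_0)$.
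\end{lemma}
\begin{proof}
Fix the records and apply Lemma~\ref{lem:key} once for each element of $S$. This gives $Q_B^k(\varphi)\le2^{|S|}(Q_{B\setminus S}^k(\varphi)+\delta_0)$. The measure $Q_{B\setminus S}^k$ has mass at most one and does not depend on the records in $S$. Average over them.
\end{proof}

Choose a threshold $\kappa^*$ with
\begin{equation}\label{eq:threshold}
\kappa^*\big(1+\sqrt{JpN}\big)\le J^{-4},
\end{equation}
and let $H_k$ be the event that $|K_k(x_i,x_j)|>\kappa^*$ for some $i\ne j$. By Markov's inequality, $|R_J|\le JpN$ except with probability $1/J$. Suppose this bound holds and $W_J>J^{-4}$. Then some $H_k$ occurs. For the first such $k$ we have $W_{k-1}\le J^{-4}$, and so $e^{-J^3W_{k-1}}\ge1/2$. Therefore
\[
\Pr[W_J>J^{-4}\mid N]\le\frac1J+2\sum_{k=1}^J\E\,Q_B^k(H_k).
\]
Since $n\ge J^{16}$, \eqref{eq:goal} follows once we show $\E\,Q_B^k(H_k)\le24n^{-2}$.

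Fix $k$ and drop it from the notation. Write $v_i=v(x_i)$, $K_{ij}=K(x_i,x_j)$ and $M_{-S}=M-c\sum_{s\in S}v_sv_s^\top\succeq I$. We use the resolvent identity
\begin{equation}\label{eq:resolvent}
M_{-S}^{-1}=M^{-1}+c\sum_{s\in S}M_{-S}^{-1}v_sv_s^\top M^{-1}.
\end{equation}

\subsection{Case (b)}

Let $t=2J^{3/2}/\sqrt N$, $\kappa^*=4Jt$ and $r=\lceil2\log_2n\rceil\le J$. Condition \eqref{eq:threshold} holds because $N\ge J^{16}/2$ and $p\le2J^{-27}$.

Fix $i\ne j$. For a set $A\subset[N]\setminus\{i,j\}$ of size $r$, put $S=A\cup\{j\}$ and $f(x)=v(x)^\top M_{-S}^{-1}v_i$. Let $E_A$ be the event
\[
|f(x_j)|>J\max_{l\in A}|f(x_l)| .
\]
The function $f$ lies in the span in (b), and it is determined by the answers and the records outside $S$. On $E_A$, either $|f(x_j)|>Jq_f$, or $|f(x_l)|<q_f$ for all $l\in A$. Lemma~\ref{lem:transfer} gives
\[
\E\,Q_B^k(E_A)\le2^{r+1}(n^{-8}+16^{-r}+\delta_0)\le6\cdot2^rn^{-8}.
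\]

Now suppose $|K_{ij}|>\kappa^*$. By \eqref{eq:row}, at most $N/4$ indices $l$ have $|K_{il}|>t$. So at least a $2^{-r}$ fraction of the sets $A$ contain no such index. For such a set and $l\in S$, \eqref{eq:resolvent} gives
\[
|f(x_l)-K_{il}|\le c(|K_{ij}|+rt)\le2c|K_{ij}| .
\]
Hence $|f(x_j)|\ge\frac34|K_{ij}|$, while $|f(x_l)|\le|K_{ij}|/(2J)$ for $l\in A$. So $E_A$ occurs. Averaging over $A$ gives $\E\,Q_B^k(|K_{ij}|>\kappa^*)\le6\cdot4^rn^{-8}\le24n^{-4}$. A union bound over pairs completes this case.

\subsection{Case (c)}

Let $t=\nu\sqrt J$ and $\kappa^*=14t+64J^3/N$. The hypotheses make the left side of \eqref{eq:threshold} $O(J^{-9/2})$, so that condition holds.

For fixed answers, put $\bar v=\E_Pv(X)$. By H\"older's inequality, sub-Gaussian parameters add under sums of possibly dependent variables. Combined with Cauchy--Schwarz, this shows that $v$ also satisfies \eqref{eq:subg}. Consider the inequalities
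\begin{equation}\label{eq:typical}
|(v_j-\bar v)^\top M_{-\{j\}}^{-1}u|\le t,\qquad j\in[N],\quad u\in\{\bar v\}\cup\{v_i:i\ne j\}.
\end{equation}
For fixed answers, the vector $M_{-\{j\}}^{-1}u$ has norm at most one and does not depend on $x_j$. By Lemma~\ref{lem:transfer} with $S=\{j\}$, the event that some inequality fails has expected $Q_B^k$-measure at most $2n^2(2e^{-J/2}+\delta_0)\le24n^{-2}$. It remains to show that \eqref{eq:typical} rules out $H_k$.

Put $b_j=v_j^\top M^{-1}\bar v$ and $\beta=\bar v^\top M^{-1}\bar v$. By \eqref{eq:resolvent} and \eqref{eq:typical},
\[
|b_j-\beta|\le t+2c|b_j|,\qquad|K_{ij}-b_i|\le t+2c|K_{ij}|\quad(i\ne j).
\]
Thus $(\beta-t)/2\le|b_j|\le2(\beta+t)$ and $|K_{ij}|\le4\beta+6t$. If $\beta>2t$, then \eqref{eq:row} gives $N\beta^2/16\le\sum_jb_j^2\le J^3\beta$. So $\beta\le\max\{2t,16J^3/N\}$, and $|K_{ij}|\le\kappa^*$. \qed

\section{Proof of Theorem~\ref{thm:sco}}\label{app:sco}

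Take $\sigma=24$, $m=\gamma n$, $T=J\lceil m^2\rceil$ and $\eta=m/(\sigma T\sqrt d)$, where $n$ is a public parameter. The analyst starts at a fixed $\theta_1\in\Theta$, asks $g_t=\nabla f(\theta_t,\cdot)$, and sets $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta y_t/m)$. The output is $\hat\theta=T^{-1}\sum_t\theta_t$, or $\theta_1$ if $\cM$ returns $\bot$. Theorem~\ref{thm:privacy} gives privacy. By Theorem~\ref{thm:utility}(c), the first run is released with probability at least $1-5/J$. We analyze that run, conditioning on $N=|B|\in[m/2,2m]$.

Let $\theta^*$ minimize $F$. Put $u_t=\theta_t-\theta^*$ and $\bar g_t=\E_Pg_t$. Then $\|u_t\|\le2$ and $\langle\bar g_t,u_t\rangle\ge F(\theta_t)-F(\theta^*)\ge0$. Write $w_t$ for the weights in force at step $t$.

Except with probability $4p+1/J$, we have $|R_J|\le N/4$ and $|(\sigma/J)\sum_xG_k(x)|\le N/4$ for all $k$. In that case $\sum_xw_t(x)\ge m/4$ for all $t$. Convexity and \eqref{eq:answer} then give
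\[
\tfrac14\big(F(\hat\theta)-F(\theta^*)\big)\le\frac1{Tm}\sum_t\langle y_t,u_t\rangle+A_2+A_3,
\]
where
\[
A_2=\frac{\sigma}{m\sqrt T}\Big|\sum_t\langle\xi_t,u_t\rangle\Big|,\qquad A_3=\frac1{Tm}\sum_t\sum_{x\in B}|w_t(x)|\,|\langle g_t(x)-\bar g_t,u_t\rangle| .
\]
Projection is nonexpansive, so telescoping $\|u_t\|^2$ bounds the first term by
\[
A_1=\frac2{\eta T}+\frac\eta{2T}\sum_t\|y_t/m\|^2 .
\]
Since $\E w_t(x)^2\le2$, we have $\E\|y_t/m\|^2\le16+2\sigma^2Td/m^2\le18\sigma^2Td/m^2$. Hence $\E A_1\le11\sigma\sqrt d/m$. The sum in $A_2$ is a martingale, so $\E A_2\le2\sigma/m$.

For $A_3$, apply Lemma~\ref{lem:transfer} with $k=J+1$, $S=\{j\}$ and $\varphi=\langle g_t(x_j)-\bar g_t,u_t\rangle^2/16$. By \eqref{eq:subg} we may take $\beta=\nu^2/4$. Cauchy--Schwarz then gives
\[
\E[A_3\mathbf 1\{\text{accepted}\}]=O(\nu+\sqrt{\delta_0})=O(\nu+n^{-4}).
\]
Markov's inequality for the three nonnegative variables $A_1$, $A_2$ and $A_3\mathbf 1\{\text{accepted}\}$ now gives excess risk $O(\nu+\sqrt d/(\epsilon n))$ with total probability at least $0.9$. If $\nu\le1/\sqrt d$ and $d\ge\epsilon nJ^{12}$, the hypothesis on $\nu$ holds and $\nu\le\sqrt d/(\epsilon n)$. \qed

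\end{document}
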